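\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\aux}{\mathrm{Aux}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\hat{1}}

\title{Qubits, Energy Gaps and Gadgets for Whole Formulas\\ on Fully Connected Annealers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum annealer minimizes a Max2XOR problem whose weights lie in a fixed range. The energy gap of a gadget measures how far it keeps wrong assignments from the minimum within that range. We study how many auxiliary variables a large gap costs, assuming that all couplings are available and that every original variable remains a single qubit.

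For every Max2XOR problem and every gap, we determine the number of auxiliary variables needed to reproduce the cost function exactly, up to an additive term equal to the size of the problem and a logarithmic factor. For CNF formulas with $n$ variables and $L$ literals, $N\geq L\log^{O(1)}L$ auxiliary variables give a gap $\Omega(N/(\sqrt n\log N))$, and some formulas allow no more than $O(N/\sqrt n)$. Finally, $O(L\log L)$ qubits with coefficients in $\{0,\pm\frac12,\pm1\}$ suffice to represent the models of a formula by the states of energy zero, with every other state at energy at least $\sqrt L/4$. The second construction runs in randomized polynomial time. The first and third are existence results.
\end{abstract}

\section{Introduction}

\subsection*{Quantum Annealers}

A quantum annealer searches for a state of minimum energy of an Ising Hamiltonian
\[
H(s)=\sum_i h_i s_i+\sum_{i<j}J_{ij}s_is_j,\qquad s_i\in\{-1,+1\},
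\]
whose biases $h_i$ and couplings $J_{ij}$ are restricted to $[-1,1]$. Ans\'otegui and Levy~\cite{AL} view it as a Max2XOR solver, and view translations of SAT as gadgets in the sense of Trevisan et al.~\cite{TSSW}. They compare gadgets by their number of auxiliary variables and by their \emph{energy gap}, the penalty of a falsifying assignment once the coefficients are scaled into range. For a clause of $k$ literals, their Tree-like gadget has $k-2$ auxiliary variables and gap $4$. Their Clique-like gadget has $O(\log k)$ auxiliary variables and a gap of order $k^{-2}$.

These figures refer to one clause. As they point out, the coefficients of different clauses add up, and rescaling the sum reduces the gap. An annealer receives a whole formula, so what matters is the best gap that the whole formula can have with a given number of qubits.

We study this question when every pair of qubits can be coupled. Large gaps need large degrees. If every qubit has at most $d$ neighbors, flipping one variable changes the energy by at most $2(d+1)$.

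\subsection*{Gadgets for Whole Formulas}

The usual way to realize a coupling of strength $w$ is to split it into about $w$ paths through fresh variables. The number of auxiliary variables is then proportional to the total weight, so a formula with $L$ literals needs order $\Delta L$ of them for a gap $\Delta$. We show that many constraints can share the same auxiliary variables, and we determine how much this saves.

Our main result concerns an arbitrary Max2XOR problem with $n$ variables and $m$ constraints. Write its cost, multiplied by the desired gap, as $\frac12x^TAx$ plus a constant. Let $\aux(A)$ be the least number of auxiliary variables needed to reproduce this function with coefficients in $[-1,1]$. We define two parameters $\sigma(A)$ and $\kappa(A)$, both values of convex programs, and prove (Theorem~\ref{thm:main})
\[
\frac{R}{10}\ \leq\ \aux(A)+m+n\ \leq\ O(R\log R),
\qquad R=\sigma(A)+\kappa(A)+m+n .
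\]
This holds for each individual problem and needs no complexity assumption. We do not know how to compute $\kappa(A)$ efficiently. However, a randomized polynomial-time gadget already pays only for the \emph{Euclidean} norm of the vector of weighted degrees, where splitting pays for the sum of its entries (Corollary~\ref{cor:l2}).

For a CNF formula with $n$ variables and $L$ literals, we obtain two results.
\begin{itemize}
\item With $N\geq L\log^{O(1)}L$ auxiliary variables, the gap can be $\Omega(N/(\sqrt n\log N))$ (Theorem~\ref{thm:sat}). This is optimal in the worst case up to the factor $\log N$ (Theorem~\ref{thm:satlower}). Thus, with a near-linear number of qubits, the gap grows with the formula.
\item With $O(L\log L)$ qubits and only five coefficient values, all states of nonzero energy can be placed at energy at least $\sqrt L/4$ (Theorem~\ref{thm:lattice}). This gadget uses data that depend only on $L$, and whose existence we prove by counting.
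\end{itemize}
As in~\cite{AL}, all gaps are those of the final, classical Hamiltonian. We make no claim about the gap during the annealing process.

\subsection*{Related Work}

Bian et al.~\cite{Bian} search automatically for Hamiltonians of maximum gap for small constraints, and then combine them. Ans\'otegui and Levy~\cite{AL} use integer programming to certify optimal gaps for clauses of up to five literals. Anthony et al.~\cite{ABCG} bound the number of auxiliary variables needed to make a function quadratic, with no restriction on the coefficients.

Oku et al.~\cite{Oku} reduce large coefficients by splitting them with auxiliary variables. Ohno and Togawa~\cite{Ohno} and Radons et al.~\cite{Radons} study recent variants and alternatives. M\"ucke et al.~\cite{Mucke} reduce the range without new variables, preserving optimal assignments but not the cost function.

Young et al.~\cite{Young} and Vinci et al.~\cite{Vinci} raise the energy scale with repetition codes. With $C$ qubits per variable they gain a factor of at most $C^2$, so a polylogarithmic overhead gives a polylogarithmic gain. These codes spread each variable over several qubits and need a decoding step. Our lower bounds are about gadgets and do not apply to such encodings.

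Our first two gadgets combine the diagonal shift of Hammer and Rubin~\cite{HR} with Kashin's representations~\cite{Kashin}, which Lyubarskii and Vershynin~\cite{LV} applied to quantization. The condition that defines $\kappa$ is a form of the ratio problem of Bhaskara et al.~\cite{BCMV}. The last gadget uses Kerdock sets~\cite{MS} and the Barnes--Wall lattice~\cite{BW}.

\section{Preliminaries}

Variables take the values $+1$ (true) and $-1$ (false). For a Max2XOR problem $P$, $\cost_P(x)$ is the total weight of the constraints falsified by $x$. A binary constraint of weight $w$ contributes $w(1\pm x_ix_j)/2$. For a CNF formula $\varphi$, $\cost_\varphi(x)$ is the number of falsified clauses, and $L$ is the number of occurrences of literals. We assume that clauses are nonempty and that every variable occurs in $\varphi$.

A Hamiltonian is \emph{admissible} if its biases and couplings are in $[-1,1]$. Its constant term is unrestricted.

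\begin{definition}
Let $H(x,b)$ be an admissible Hamiltonian with auxiliary variables $b$.
\begin{enumerate}
\item $H$ is an \emph{exact gadget with gap $\Delta$} for a Max2XOR problem $P$ if $\min_bH(x,b)=\Delta\,\cost_P(x)$ for all $x$.
\item $H$ is a \emph{gadget with gap $\Delta$} for a formula $\varphi$ if $\min_bH(x,b)$ is $0$ when $x$ satisfies $\varphi$, and at least $\Delta$ otherwise.
\end{enumerate}
\end{definition}

The second notion is the gadget of~\cite{AL}, with $\Delta E\geq\Delta$, when $\varphi$ is regarded as a single constraint.

A bias is a coupling with the constant node $\one$. Hamiltonians without biases are invariant under negating all variables, so we can treat $\one$ as one more original variable. For Max2XOR problems we always do so, and count it in $n$. Then $\Delta\,\cost_P(x)$ is a constant plus $\frac12x^TAx$, where $A$ is symmetric with zero diagonal. We assume $A\neq0$. We write $m$ for the number of nonzero entries above the diagonal, and $\aux(A)$ for the least number of auxiliary variables of an exact gadget.

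Given a probability vector $\mu$, a vector $a$ and a matrix $M$, define
\[
|a|_\mu=\Big(\sum_j\frac{a_j^2}{\mu_j}\Big)^{1/2},
\qquad
|M|_\mu=\Big(\sum_{i,j}\frac{M_{ij}^2}{\mu_i\mu_j}\Big)^{1/2},
\]
where $0/0=0$.

\begin{definition}\label{def:param}
Let $A_1,\dots,A_n$ be the rows of $A$.
\begin{enumerate}
\item $\sigma(A)$ is the minimum of $\max_i|A_i|_\mu$ over probability vectors $\mu$.
\item $\kappa(A)$ is the minimum of $\|d\|_2$ over vectors $d\geq0$ and symmetric matrices $J$, with zero diagonal and entries in $[-1,1]$, such that
\begin{equation}\label{eq:kappa}
u^T(A-J)u\leq\sum_id_i|u_i|\qquad\mbox{for all }u\in\{-1,0,1\}^n .
\end{equation}
\end{enumerate}
\end{definition}

Informally, $\sigma$ measures the variety of forces that the auxiliary variables must exert on $x$. The parameter $\kappa$ arises because minimizing over $b$ only produces concave functions of $x$. It measures the convex part of $A$ that direct couplings $J$ cannot absorb.

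\section{Auxiliary Variables as Copies of an Assignment}

Our first two gadgets store a copy $Ub$ of the assignment $x$. Every coordinate of the copy is spread over many auxiliary variables, so a strong interaction with it becomes many weak couplings. Random signs make the contributions of different coordinates cancel. We start with a standard form of Kashin's theorem.

\begin{lemma}\label{lem:kashin}
There is an integer $C_0\geq8$ with the following property. Let $T\geq C_0n$ and let $E$ be an $n\times T$ matrix of independent random signs. With probability at least $1-e^{-5n}$, for every $r$ with $\|r\|_2\leq T/4$ there is $b\in\{\pm1\}^T$ with $\|r-Eb\|_2\leq n$.
\end{lemma}

\begin{proof}
For a unit vector $a$, $\|E^Ta\|_1$ is a sum of $T$ independent subgaussian terms. By Khintchine's inequality their mean is in $[1/\sqrt2,1]$. Hence the sum is in $[T/2,3T/2]$ except with probability $2e^{-\Omega(T)}$. For large $C_0$, this holds with the required probability on a whole $1/8$-net of the sphere with at most $17^n$ points. Then every unit vector satisfies $\|E^Ta\|_1\leq12T/7$, and therefore also $\|E^Ta\|_1\geq T/2-12T/56\geq T/4$.

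Since $\|E^Ta\|_1$ is the support function of $E[-1,1]^T$, this set contains $r$. A vertex $\beta$ of the polytope $\{\beta\in[-1,1]^T:E\beta=r\}$ has at most $n$ entries different from $\pm1$. Round them independently to signs, preserving their means. The expected squared error is at most $n^2$.
\end{proof}

A gadget must give the same energy to all models, so the copy has to be exact.

\begin{lemma}\label{lem:copy}
Let $R\geq n\geq2$, and let $\mu$ be a probability vector with all $\mu_j\geq1/(4n)$. Suppose we are given at most $2n$ vectors $a$ with $|a|_\mu\leq R$, and a matrix $M$ with $|M|_\mu\leq R^2$. Then there is a matrix $U$ with $n$ rows and $N=O(R\log R)$ columns $U_t$ such that:
\begin{enumerate}
\item Every $x\in\{\pm1\}^n$ is equal to $Ub$ for some $b\in\{\pm1\}^N$.
\item $|a^TU_t|\leq1$ for every given $a$ and every $t$.
\item $|U_t^TMU_{t'}|\leq1$ for all $t\neq t'$.
\end{enumerate}
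A randomized construction, polynomial in $R$, succeeds with probability at least $2/3$.
\end{lemma}

\begin{proof}
Let $\lambda=C\sqrt{\ln R}$ for a large constant $C$. Let $T=C_0\lceil\lambda R\rceil$ and $K=\lceil\log_2n\rceil$. Form a matrix $V$ with the following columns, where all random signs are independent:
\begin{itemize}
\item $T$ random sign vectors (level $0$);
\item for $k=1,\dots,K$, $C_0n$ random sign vectors multiplied by $2^{-k}$ (level $k$);
\item each standard basis vector multiplied by $2^{-1},2^{-2},\dots,2^{-K-1}$, and once more by $2^{-K-1}$.
\end{itemize}
There are $N=O(R\log R)$ columns. Assume that Lemma~\ref{lem:kashin} holds at all levels.

We claim that every integer vector of norm at most $T/4$ is equal to some $Vb$. Level $0$ approximates it with an error of norm at most $n$. If the error before level $k$ is at most $2^{1-k}n$, this level reduces it to $2^{-k}n$, because $2n\leq C_0n/4$. After level $K$, the entries of the error are multiples of $2^{-K}$ in $[-1,1]$. Each such number is a signed sum of the coefficients in the last item, which proves the claim.

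Let $g_j=\lfloor T\sqrt{\mu_j}/4\rfloor$. Since $T\sqrt{\mu_j}\geq4$, we have $g_j\geq T\sqrt{\mu_j}/8\geq\lambda R\sqrt{\mu_j}$. Put $\Gamma=\diag(1/g_j)$ and $U=\Gamma V$. The integer vector $\Gamma^{-1}x$ has norm at most $T/4$, so the first statement holds.

Notice that $\|\Gamma a\|_2\leq1/\lambda$ and that $\Gamma M\Gamma$ has Frobenius norm at most $1/\lambda^2$. For any vector $v$ independent of $V_t$, we have $|v^TV_t|\leq\lambda\|v\|_2$ except with probability $2e^{-\lambda^2/2}$. This is Hoeffding's inequality for the random columns, and is trivial for the others. Taking $v=\Gamma a$ gives the second statement. Taking as $v$ the rows of $\Gamma M\Gamma$ gives $\|\Gamma M\Gamma V_{t'}\|_2\leq1/\lambda$. Taking $v=\Gamma M\Gamma V_{t'}$, with $t'\neq t$, then gives the third statement. We have used $O(N^2)$ events, so the total failure probability is below $1/3$ for large $C$.
\end{proof}

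\section{New Gadgets From Max2XOR to Max2XOR}

\subsection{A Spectral Gadget}

The first gadget adds a nonnegative penalty on $x-Ub$ that cancels all couplings between original variables.

\begin{definition}
Given a diagonal matrix $D$ with $D-A$ positive semidefinite, and a matrix $U$, define
\[
H^s(x,b)=\tfrac12x^TAx+\tfrac12(x-Ub)^T(D-A)(x-Ub).
\]
\end{definition}

\begin{theorem}\label{thm:spectral}
If $\diag(d)-A$ is positive semidefinite, then $\aux(A)=O(R\log R)$, where $R=\sigma(A)+\|d\|_2+n$.
\end{theorem}

\begin{proof}
Let $D=\diag(d)$ and $M=D-A$. Let $\mu$ be the average of three probability vectors: one that attains $\sigma(A)$, the one proportional to $d_j^2$, and the uniform one. The rows of $M$ satisfy $|M_i|_\mu^2\leq3\sigma(A)^2+3\|d\|_2^2\leq3R^2$. Therefore
\begin{equation}\label{eq:frob}
|M|_\mu^2=\sum_i|M_i|_\mu^2/\mu_i\leq9R^2n^2\leq9R^4 .
\end{equation}
Apply Lemma~\ref{lem:copy}, with $2R$ in place of $R$, to $M$ and its rows. Since $x^TDx$ is constant, the only couplings of $H^s$ are $-M_i^TU_t$, between $x_i$ and $b_t$, and $U_t^TMU_{t'}$, between $b_t$ and $b_{t'}$. Hence $H^s$ is admissible. Its second summand is nonnegative and vanishes when $Ub=x$.
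\end{proof}

\begin{corollary}\label{cor:l2}
Let $d_i=\sum_j|A_{ij}|$ and $R=\|d\|_2+n$. An exact gadget with $O(R\log R)$ auxiliary variables can be constructed, with probability at least $2/3$, in time polynomial in $R$ and the input size.
\end{corollary}

\begin{proof}
The matrix $\diag(d)-A$ is diagonally dominant. The probability vector $\mu_j=\sum_id_i|A_{ij}|/\|d\|_2^2$ satisfies
\[
|A_i|_\mu^2\leq\|d\|_2^2\sum_j|A_{ij}|/d_i\leq\|d\|_2^2 .
\]
We use it in the previous proof instead of the one that attains $\sigma(A)$.
\end{proof}

\subsection{A Box Gadget}

Theorem~\ref{thm:spectral} is not tight for every problem. Let $A$ have entries $w$ on a complete bipartite graph with sides of sizes $a$ and $a^2$. Putting half of $\mu$ on each side gives $\sigma(A)=O(wa^2)$. Taking $J=0$, and $d_j=2wa$ on the large side only, gives $\kappa(A)=O(wa^2)$. However, if $\diag(d)-A$ is positive semidefinite, evaluating it at the vector with entries $1$ on the small side and $a^{-1/4}$ on the large side shows that $\|d\|_2\geq wa^{9/4}$.

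The loss comes from the copy $Ub$, which can leave the box $[-1,1]^n$. Inside the box, the weaker condition~(\ref{eq:kappa}) is enough. We therefore add a second copy $z$, where $z_i$ is the average of $c_i$ fresh variables. It always lies in the box, and we tie $Ub$ to it.

\begin{definition}
Given matrices $J$ and $U$, diagonal matrices $D=\diag(D_i)$ and $Q=\diag(q_i)$, and positive integers $c_i$, define $H^b=\frac12(x^TAx+\Psi)$, where $\hat x=Ub$ and
\[
\Psi=(x-z)^TJ(x-z)+(x-\hat x)^T(D-A)(x-\hat x)+\sum_iq_i\,(1-2z_i\hat x_i+\hat x_i^2).
\]
\end{definition}

We choose the parameters as follows. Let $R=\sigma(A)+\kappa(A)+m+n$, and let $(d,J)$ attain $\kappa(A)$. Let $m_i$ be the number of nonzero entries of $A_i$. Let $\pi$ be the average of a probability vector that attains $\sigma(A)$ and the one proportional to $m_i+1$. Then
\begin{equation}\label{eq:pi}
\sum_jA_{ij}^2/\pi_j\leq2R^2,\qquad\pi_i\geq\frac{m_i+1}{4R}\qquad\mbox{for all }i.
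\end{equation}
Define
\[
r_i=\frac{m_i}{\sqrt{\pi_i}},\qquad s_j=\sum_iA_{ij}^2\sqrt{\pi_i},\qquad D_i=2(d_i+r_i),\qquad q_i=2(D_i+s_i).
\]

\begin{lemma}\label{lem:nonneg}
$\Psi\geq0$ for all $x\in\{\pm1\}^n$, $z\in[-1,1]^n$ and $\hat x\in\mathbb R^n$. Moreover, $\Psi=0$ when $x=z=\hat x$.
\end{lemma}

\begin{proof}
The second statement is immediate. For the first, put $y=x-z$ and $e=z-\hat x$, so that
\[
\Psi=-y^T(A-J)y-2y^TAe-e^TAe+\sum_iD_i(y_i+e_i)^2+\sum_iq_i(e_i^2+1-z_i^2).
\]
Let $u$ have independent coordinates, with $u_i=\sign(y_i)$ with probability $|y_i|/2$ and $u_i=0$ otherwise. Since $A-J$ has zero diagonal, taking expectations in~(\ref{eq:kappa}) gives
\[
y^T(A-J)y\leq2\sum_id_i|y_i|=\sum_id_i(y_i^2+1-z_i^2).
\]
The equality uses $|y_i|=1-x_iz_i$.

For every nonzero $A_{ij}$ we have $2|A_{ij}y_ie_j|\leq y_i^2/\sqrt{\pi_i}+A_{ij}^2\sqrt{\pi_i}\,e_j^2$. Summing, and doing the same with $e$ in place of $y$, we get
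\[
2|y^TAe|\leq\sum_i(r_iy_i^2+s_ie_i^2),\qquad2|e^TAe|\leq\sum_i(r_i+s_i)e_i^2 .
\]
Finally, $(y_i+e_i)^2\geq y_i^2/2-e_i^2$. Altogether,
\[
\Psi\geq\sum_i\Big[\big(\tfrac{D_i}2-d_i-r_i\big)y_i^2+\big(q_i-D_i-\tfrac{r_i+3s_i}2\big)e_i^2+(q_i-d_i)(1-z_i^2)\Big],
\]
and the three coefficients are nonnegative.
\end{proof}

\begin{lemma}\label{lem:budget}
$\sum_iD_i^2=O(R^2)$ and $\sum_iq_i^{2/3}=O(R^{4/3})$.
\end{lemma}

\begin{proof}
By~(\ref{eq:pi}), $r_i\leq4R\sqrt{\pi_i}$. Hence $\|r\|_2\leq4R$ and $\sum_iD_i^2\leq(10R)^2$.

Since $A$ is symmetric and $t+t^{-1}\leq t^2+t^{-2}$ for $t>0$,
\[
\sum_j\frac{s_j}{\sqrt{\pi_j}}=\sum_{i,j}A_{ij}^2\sqrt{\frac{\pi_i}{\pi_j}}\leq\sum_i\pi_i\sum_j\frac{A_{ij}^2}{\pi_j}\leq2R^2 .
\]
By Cauchy--Schwarz and~(\ref{eq:pi}), $\sum_jD_j/\sqrt{\pi_j}\leq10R\sqrt{4Rn}\leq20R^2$. Therefore $\sum_jq_j/\sqrt{\pi_j}\leq44R^2$. H\"older's inequality gives
\[
\sum_jq_j^{2/3}=\sum_j(q_j/\sqrt{\pi_j})^{2/3}\pi_j^{1/3}\leq(44R^2)^{2/3}.\qedhere
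\]
\end{proof}

\begin{theorem}\label{thm:box}
$\aux(A)=O(R\log R)$, where $R=\sigma(A)+\kappa(A)+m+n$.
\end{theorem}

\begin{proof}
Let $\mu$ be the average of four probability vectors: $\pi$, the uniform one, and those proportional to $D_j^2$ and to $q_j^{2/3}$. By Lemma~\ref{lem:budget}, $q_j=O(R^2\mu_j^{3/2})$. Take $c_j=\lceil R\mu_j\rceil$, so that $z$ uses at most $2R$ variables. Let $\delta_j$ be the $j$th standard basis vector. We have:
\begin{itemize}
\item Every row of $D-A$ has $\mu$-norm $O(R)$, by~(\ref{eq:pi}) and Lemma~\ref{lem:budget}.
\item The vector $(q_j/c_j)\delta_j$ has $\mu$-norm $q_j/(c_j\sqrt{\mu_j})=O(R)$.
\item As in~(\ref{eq:frob}), $|D-A|_\mu=O(R^2)$. Also $|Q|_\mu^2=\sum_jq_j^2/\mu_j^2=O(R^4)$.
\end{itemize}
Apply Lemma~\ref{lem:copy}, with a constant multiple of $R$, to these $2n$ vectors and to $M=D-A+Q$.

The couplings of $H^b$ that do not involve $b$ are $J_{ij}$, $-J_{ij}/c_j$ and $J_{ij}/(c_ic_j)$. The variable $b_t$ has coupling $-(D-A)_i^TU_t$ with $x_i$, coupling $-(q_j/c_j)\delta_j^TU_t$ with each variable of $z_j$, and coupling $U_t^TMU_{t'}$ with $b_{t'}$. All of them are in $[-1,1]$. For every $x$ we can make $z=\hat x=x$, so $H^b$ is exact by Lemma~\ref{lem:nonneg}.
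\end{proof}

\section{New Gadgets From SAT to Max2XOR}

\subsection{An Amplified Tree-Like Gadget}

We recall the Tree-like gadget of~\cite{AL}. It translates a clause of $k\geq2$ literals into $k-1$ triangles of constraints of weight $1/2$. Each literal and the node $\one$ lie in one triangle, and each auxiliary variable lies in two. Up to an additive constant, the cost minimized over the auxiliary variables is $0$ if the clause is satisfied and $1$ otherwise. A unit clause is a single constraint of weight $1$.

In a whole formula, $\one$ takes part in every clause, and its degree would dominate the bound of Corollary~\ref{cor:l2}. We first remove this obstacle. Let $o_i$ be the number of occurrences of $x_i$.

\begin{lemma}\label{lem:balanced}
For every formula $\varphi$ we can construct a Max2XOR problem with $O(L)$ variables whose cost, minimized over the auxiliary variables, is a constant plus
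\[
\min\{\cost_\varphi(x),\ \cost_\varphi(-x)+1\}.
\]
The weighted degree of $x_i$ is $O(o_i)$. That of every other variable, including $\one$, is $O(1)$.
\end{lemma}

\begin{proof}
Translate each clause $c$ with the Tree-like gadget, using a fresh variable $t_c$ in place of $\one$. By symmetry, when $t_c=-1$ the gadget evaluates $c$ at $-x$. Join the variables $t_c$ by equality constraints along a bounded-degree expander. Scale their weights by a constant, so that the constraints leaving any set $Z$ of at most half of these variables weigh at least $2|Z|$. Finally, add the constraint $t_1=\one$ with weight $1$.

Suppose that the $t_c$ are not all equal, and let $Z$ be the minority. Flipping $Z$ saves at least $2|Z|$ and, after reoptimizing the clause gadgets, costs at most $|Z|+1$. Hence the minimum is attained with all $t_c$ equal, and their two values give the two terms.
\end{proof}

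\begin{theorem}\label{thm:maxsat}
For every formula $\varphi$ and $\Delta>0$, let $R=L+\Delta\|o\|_2$. There is an admissible Hamiltonian with $O(R\log R)$ auxiliary variables such that $\min_bH(x,b)$ is $0$ for the optimal MaxSAT assignments, and at least $\Delta$ for all others.
\end{theorem}

\begin{proof}
The function in Lemma~\ref{lem:balanced} equals the optimal cost at optimal assignments, and exceeds it by at least $1$ elsewhere. Since $\sqrt L\leq\|o\|_2$, the weighted degrees have Euclidean norm $O(\|o\|_2)$. Multiply by $\Delta$ and apply Corollary~\ref{cor:l2}.
\end{proof}

For satisfiability, $\|o\|_2$ can be replaced by $\sqrt n$. We use two known polynomial-time constructions.

Spielman~\cite{Spielman} gives binary codes of constant rate and relative distance $\delta>0$, with encoding circuits of linear size. We can assume that codewords start with the message, and that the circuits have bounded fan-in and fan-out.

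Dinur~\cite{Dinur}, building on Ben-Sasson and Sudan~\cite{BS}, gives quasilinear assignment testers. For every $\delta>0$ there is $\varepsilon>0$ such that a circuit of size $s$ with inputs $y$ can be transformed into a 3CNF formula $\psi$ with $|\psi|=s\log^{O(1)}s$ clauses and the following properties. Every accepted $y$ extends to a model of $\psi$. If $y$ is at relative distance at least $\delta$ from all accepted inputs, every extension falsifies at least $\varepsilon|\psi|$ clauses.

\begin{theorem}\label{thm:sat}
There is a constant $c$ such that, for every formula $\varphi$ with $n$ variables and every $N\geq cL\log^cL$, there is a gadget for $\varphi$ with at most $N$ auxiliary variables and gap $\Omega(N/(\sqrt n\log N))$. It can be constructed, with probability at least $2/3$, in time polynomial in $N$.
\end{theorem}

\begin{proof}
Let $\chi$ be the Tseitin formula stating that $y$ is the codeword of $x$. It has $O(n)$ literals, and each variable occurs $O(1)$ times. A circuit of size $O(L)$ checks that $y$ is the codeword of some model of $\varphi$. Let $\psi$ be its assignment tester.

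Translate $\chi$ with Lemma~\ref{lem:balanced}. Translate the clauses of $\psi$ with the Tree-like gadget, multiplying the weights by $1/(\varepsilon|\psi|)$. Subtract the additive constants, so that both parts are nonnegative.

If $x$ satisfies $\varphi$, some extension has cost $0$. If it does not, either $\chi$ is falsified or $y$ is at relative distance at least $\delta$ from all accepted inputs. In both cases the cost is at least $1$.

The first part has $O(n)$ variables of bounded weighted degree, and the second has total weight $O(1)$. Hence the weighted degrees have Euclidean norm $O(\sqrt n)$. Corollary~\ref{cor:l2} gives gap $\Delta$ with $O(R\log R)$ auxiliary variables, where $R=L\log^{O(1)}L+\Delta\sqrt n$. It remains to solve for $\Delta$.
\end{proof}

\subsection{A Lattice Gadget}

The previous gadgets use finely graded coefficients. They can also have states of very small positive energy, in which $x$ is right but the auxiliary variables are not. The next gadget avoids both drawbacks. It enforces many constraints of the form $z^1+z^2+z^3+z^4=0$, known as 2-in-4 constraints, at once.

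Let $p=4^j$. There are $p/2$ quadratic forms $Q_t$ on $\mathbb F_2^{2j}$ such that the sum of any two distinct ones is a bent function (a Kerdock set, see~\cite[Ch.~15]{MS}). Let $O_t$ be the $p\times p$ matrix with entries $p^{-1/2}(-1)^{Q_t(v)+v\cdot w}$, for $v,w\in\mathbb F_2^{2j}$. Each $O_t$ is orthogonal, and columns of different matrices have inner product $\pm p^{-1/2}$. The following lemma is the minimum-distance bound of the Barnes--Wall lattice.

\begin{lemma}\label{lem:bw}
Every nonzero integer combination of columns of the matrices $O_t$ has norm at least $1$.
\end{lemma}

\begin{proof}
Multiply the combination by $\sqrt p$ and write it as a multilinear polynomial $F$ in $v\in\{0,1\}^{2j}$. Each column becomes a product of factors $1-2\omega$, where $\omega$ is a monomial of degree at most $2$. Hence the coefficients of degree $k$ in $F$ are divisible by $2^{\lceil k/2\rceil}$.

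Let $2^i$ be the largest power of two dividing all coefficients. Modulo $2$, $F/2^i$ is a nonzero multilinear polynomial of degree at most $2i$, so it is nonzero on at least $p/4^i$ points. At these points $|F|\geq2^i$. Thus $\sum_vF(v)^2\geq p$.
\end{proof}

Let $\Sigma\subseteq\{\pm1\}^4$ consist of the six tuples with sum zero. We write $z\in\Sigma^p$ as four vectors $z^1,\dots,z^4\in\{\pm1\}^p$. The next lemma plays the role of Lemma~\ref{lem:copy}.

\begin{lemma}\label{lem:shatter}
For large $p$ there are an index $t_0$, disjoint sets $I_1,\dots,I_4$ of $T=O(\log p)$ other indices each, vectors $y^1,\dots,y^4$, and a set $S$ of at least $p/12$ coordinates, with the following property. Every element of $\Sigma^S$ extends to some $z\in\Sigma^p$ for which the equations
\begin{equation}\label{eq:fiber}
O_{t_0}z^a+\sum_{t\in I_a}O_tb_t=y^a\qquad(a=1,\dots,4)
\end{equation}
have a solution with all $b_t\in\{\pm1\}^p$.
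\end{lemma}

\begin{proof}
Fix $T+1$ indices, and let $Y=\sum_tO_tb_t$ over them, with independent uniform $b_t$. The entries of $\sqrt p\,Y$ are integers of absolute value at most $(T+1)p$. Since the $b_t$ are independent, their mutual informations with $Y$ add up to at most the entropy of $Y$:
\[
\sum_tI(b_t;Y)\leq p\log_2(2(T+1)p+1).
\]
Choose $T=O(\log p)$ so that the average term is at most $p/400$.

Now let $z$ be uniform on $\Sigma^p$, so that each $z^a$ is uniform. Let $Y^a$ be the left-hand side of~(\ref{eq:fiber}), with independent uniform $b_t$. If we distribute $4T+1$ indices at random into $t_0,I_1,\dots,I_4$, each $I(z^a;Y^a)$ has expectation at most $p/400$. Fix a choice where their sum is at most $p/100$. The $Y^a$ are independent given $z$, and $Y^a$ depends on $z$ only through $z^a$. Hence $I(z;Y^1,\dots,Y^4)\leq p/100$. It follows that, for some values $y^a$, equations~(\ref{eq:fiber}) are solvable for at least $6^p2^{-p/100}$ vectors $z$.

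Karpovsky and Milman~\cite{KM} prove that a subset of $\Sigma^p$ with more than $\sum_{i<k}\binom pi5^{p-i}$ elements projects onto all of $\Sigma^S$, for some $S$ of size $k$. For $k=\lceil p/12\rceil$, Hoeffding's inequality bounds this sum by $6^pe^{-p/72}<6^p2^{-p/100}$.
\end{proof}

\begin{definition}
With the data of Lemma~\ref{lem:shatter}, let $G^a=\sum_{t\in I_a}O_tb_t-y^a$ and
\[
H^l(z,b)=\frac{\sqrt p}4\Big(\sum_{a=1}^4\|O_{t_0}z^a+G^a\|_2^2+\|G^1+G^2+G^3+G^4\|_2^2\Big).
\]
\end{definition}

\begin{lemma}\label{lem:many}
For large $p$, consider at most $p/12$ 2-in-4 constraints whose literals are all on distinct variables. There is a Hamiltonian with $O(p\log p)$ auxiliary variables and no biases such that:
\begin{enumerate}
\item Its couplings are in $\{0,\pm\frac12,\pm1\}$, and none joins two original variables.
\item Every state has energy $0$ or at least $\sqrt p/4$.
\item An assignment extends to a state of energy $0$ if, and only if, it satisfies all the constraints.
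\end{enumerate}
\end{lemma}

\begin{proof}
Identify the literals of each constraint with $z^1_i,\dots,z^4_i$, using a different $i\in S$ for each constraint. All other variables of $H^l$ are auxiliary.

By~(\ref{eq:fiber}), each $y^a$ is an integer combination of columns. By Lemma~\ref{lem:bw}, $H^l$ is therefore $0$ or at least $\sqrt p/4$. If it is $0$, then $O_{t_0}\sum_az^a=-\sum_aG^a=0$, so the constraints hold. The converse is Lemma~\ref{lem:shatter}.

There are no couplings among the $z$'s, or within a single vector $b_t$. Variables of $b_t$ and $b_{t'}$, with $t\neq t'$, have coupling $\pm1$ if both indices are in the same $I_a$, and $\pm\frac12$ otherwise. Couplings between $z$'s and $b$'s are $0$ or $\pm\frac12$. The biases are multiples of $\frac12$ of size $O(Tp)$, and it remains to remove them.

Let $B=4(T+1)p$ be the number of variables of $H^l$. Add a block of $K=O(Tp)$ variables, where $K\geq2B$ and $K\geq2|h|$ for every bias $h$. Add the term $1-ww'$ for each pair $w,w'$ in the block. Replace each bias $h$ by couplings $\sign(h)/2$ with $2|h|$ variables of the block.

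If the whole block is $+1$ the energy is $H^l(z,b)$, and if it is $-1$ the energy is $H^l(-z,-b)$. The constraints are invariant under negation, so both cases behave as required. Otherwise, let $k\geq1$ be the size of the minority in the block. Flipping it saves $2k(K-k)\geq2kB$, costs at most $kB$, and leads to a state of nonnegative energy. Hence the energy was at least $B\geq\sqrt p/4$.
\end{proof}

\begin{theorem}\label{thm:lattice}
Every formula $\varphi$ with $L$ literals has a gadget with $O(L\log L)$ variables and coefficients in $\{0,\pm\frac12,\pm1\}$, in which every state of nonzero energy has energy at least $\sqrt L/4$.
\end{theorem}

\begin{proof}
Reduce $\varphi$ to 3SAT in the usual way. We then use a standard variant of Schaefer's reduction~\cite{Schaefer}. A clause $l_1\vee l_2\vee l_3$ holds if, and only if, there are $u_1,\dots,u_4$ such that each of the triples $(\neg l_1,u_1,u_2)$, $(l_2,u_2,u_3)$ and $(\neg l_3,u_3,u_4)$ has exactly one true literal. Appending a variable $t$, which will be forced to be true, turns each triple into a 2-in-4 constraint.

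Give each occurrence of a variable, including $t$, its own copy, and chain the variable and its copies by equalities. Express $v=v'$ by the 2-in-4 constraints on $(v,w_1,w_2,w_3)$ and $(v',w_1,w_2,w_3)$, with fresh $w$'s. We get $O(L)$ constraints, and every variable is in at most five of them. Greedy coloring splits them into $O(1)$ classes of constraints on distinct variables. Apply Lemma~\ref{lem:many} to each class, with fresh auxiliary variables and with $L\leq p=O(L)$. No coupling is used by two classes.

To force $t$, place it in a block with $\lceil\sqrt L\rceil$ fresh variables. Add $1-ww'$ for each pair and $1-w$ for each variable of this block. These terms sum to $0$ if the whole block is true, and to at least $2\sqrt L$ otherwise.

Each of the summands we have constructed is $0$ or at least $\sqrt L/4$. They can vanish simultaneously exactly when $x$ satisfies $\varphi$.
\end{proof}

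\section{Optimality of the Gadgets}

We now bound the size of arbitrary gadgets. Consider one with $N$ auxiliary variables and $B$ variables in total, including $\one$. Let $b(x)$ be an optimal extension of $x$, and let $\ell_i(x)$ be the coefficient of $x_i$ in $H$ when all other variables are fixed as in $(x,b(x))$. Flipping $x_i$ changes the energy by $-2x_i\ell_i(x)$. Moreover, $\ell(x)=M\cdot(x,b(x))$ for a fixed matrix $M$ with $B$ columns and entries in $[-1,1]$. Hence
\begin{equation}\label{eq:field}
v^T\ell(x)\leq\|M^Tv\|_1\qquad\mbox{for all $v$ and $x$}.
\end{equation}
If $v$ is a random vector with independent coordinates of mean zero, then Cauchy--Schwarz, applied to each column, gives
\begin{equation}\label{eq:cancel}
\E\|M^Tv\|_1\leq B\,\big(\E\|v\|_2^2\big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:sigma}
$\sigma(A)\leq8(\aux(A)+n)$.
\end{lemma}

\begin{proof}
Take a smallest exact gadget, so that $B=\aux(A)+n$. Flipping $x_i$ changes $\frac12x^TAx$ by $-2x_i(Ax)_i$. Keeping $b(x)$ can only be worse than reoptimizing it, so
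\begin{equation}\label{eq:flip}
x_i\ell_i(x)\leq x_i(Ax)_i .
\end{equation}

Fix a vector $a$, and take $\sign(0)=1$. Let $x$ have independent coordinates with means $\frac12\sign((Aa)_j)$. Let $\theta_i$ be the indicator of the event $x_i=-\sign(a_i)$, divided by its probability. This probability is at least $1/4$, so $\theta_i$ has mean $1$ and variance at most $3$. By~(\ref{eq:flip}), $\theta_ia_i(Ax)_i\leq\theta_ia_i\ell_i(x)$. Since $(Ax)_i$ is independent of $x_i$,
\[
\tfrac12\|Aa\|_1=\E\sum_i\theta_ia_i(Ax)_i\leq\E\sum_i\theta_ia_i\ell_i(x)\leq\|M^Ta\|_1+\sqrt3\,B\,\|a\|_2 .
\]
The last step uses~(\ref{eq:field}), and~(\ref{eq:cancel}) with $v_i=(\theta_i-1)a_i$.

Now let $\nu$ be a probability vector, and let $a_i=\pm\sqrt{\nu_i}$ with random signs. Using Khintchine's inequality on the left and~(\ref{eq:cancel}) on the right, we get
\[
\sum_j\Big(\sum_i\nu_iA_{ij}^2\Big)^{1/2}\leq2\sqrt2\,(1+\sqrt3)\,B\leq8B .
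\]
Finally, the minimax theorem and Cauchy--Schwarz give
\begin{equation}\label{eq:dual}
\sigma(A)^2=\max_\nu\min_\mu\sum_j\frac1{\mu_j}\sum_i\nu_iA_{ij}^2=\max_\nu\Big[\sum_j\Big(\sum_i\nu_iA_{ij}^2\Big)^{1/2}\Big]^2,
\end{equation}
which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:kappa}
$\kappa(A)\leq2\,\aux(A)$.
\end{lemma}

\begin{proof}
Write an exact gadget with $N$ auxiliary variables as $\frac12x^TJx+x^TWb+c(b)$. Let $g(x)=\frac12x^T(A-J)x$ and $v(x)=Wb(x)$. Up to a constant, $g(x)=\min_b(x^TWb+c(b))$. Using $b(x)$ at another assignment $y$ gives
\[
g(y)\leq g(x)+v(x)^T(y-x).
\]
Fix $u\in\{-1,0,1\}^n$. Let $x$ be uniform, and let $\xi$ be an independent random sign. Let $y$ be equal to $\xi u$ on the support of $u$, and to $x$ elsewhere. Then $\E g(x)=0$ and $\E g(y)=\frac12u^T(A-J)u$. Taking expectations, we obtain~(\ref{eq:kappa}) with
\[
d_i=-2\,\E[x_iv_i(x)] .
\]
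This vector does not depend on $u$, and taking a standard basis vector as $u$ shows that $d_i\geq0$. Applying~(\ref{eq:cancel}) to the $N$ columns of $W$,
\[
\|d\|_2^2=-2\,\E\sum_id_ix_iv_i(x)\leq2\,\E\|W^T(d_ix_i)_i\|_1\leq2N\|d\|_2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every Max2XOR problem and every gap, let $A$ be the associated matrix and $R=\sigma(A)+\kappa(A)+m+n$. Then
\[
R/10\ \leq\ \aux(A)+m+n\ \leq\ O(R\log R).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:box}. Lemmas~\ref{lem:sigma} and~\ref{lem:kappa} give $R\leq10\,\aux(A)+9n+m$.
\end{proof}

The following table shows the order of the number of auxiliary variables for three families. The last column is tight up to a logarithmic factor.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Matrix $A$ & Splitting & $\aux(A)$\\
\hline
bounded degree, no zero row, entries $\pm w$, $w\geq16\sqrt n$ & $wn$ & $w\sqrt n$\\
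complete graph, entries $-w$, $w\geq32$ & $wn^2$ & $wn$\\
complete graph, entries $+w$, $w\geq2$ & $wn^2$ & $wn^{3/2}$\\
\hline
\end{tabular}
\end{center}

The first two lower bounds follow from Lemma~\ref{lem:sigma}, with uniform $\nu$ in~(\ref{eq:dual}). The third follows from Lemma~\ref{lem:kappa}, with $u=(1,\dots,1)$. The first and third upper bounds follow from Corollary~\ref{cor:l2}. The second follows from Theorem~\ref{thm:spectral}, with $d_i=w$ and $\sigma(A)\leq wn$. The last two rows show that changing only the signs of the constraints can change the number of qubits by a factor of about $\sqrt n$.

For SAT, a very simple formula matches our constructions.

\begin{theorem}\label{thm:satlower}
Let $n$ be even, and let $\varphi$ be the 2CNF formula $\bigwedge_{i\leq n/2}(x_i\leftrightarrow x_{i+n/2})$. Every gadget for $\varphi$ with $N$ auxiliary variables has gap $\Delta\leq3(N+n+1)/\sqrt n$.
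\end{theorem}

\begin{proof}
Flipping one variable of a model $x$ falsifies $\varphi$, so $-x_i\ell_i(x)\geq\Delta/2$. In a uniformly random model, $x_1,\dots,x_{n/2}$ are independent signs. Summing over $i\leq n/2$ and using~(\ref{eq:field}) and~(\ref{eq:cancel}), we get $\Delta n/4\leq(N+n+1)\sqrt{n/2}$.
\end{proof}

This formula has $L=2n$. Hence the gaps of Theorems~\ref{thm:sat} and~\ref{thm:lattice} are both optimal in the worst case, up to one logarithmic factor.

\section{Conclusions}

On a fully connected annealer, the gap of a clause gadget greatly underestimates what a whole formula can achieve. When auxiliary variables are shared, a near-linear number of qubits gives a gap of order $\sqrt L$, even with five coefficient values. For exact gadgets of Max2XOR problems, $\sigma$ and $\kappa$ determine the number of qubits up to a logarithmic factor, whenever that number is at least the size of the problem.

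We leave three questions open. The first is whether the term $m$ can be removed from Theorem~\ref{thm:box}. The second is how well $\kappa$ can be approximated in polynomial time. The third is whether the data of Lemma~\ref{lem:shatter} can be made explicit.

\end{document}
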